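# For Which $L^p$ Budgets Does the Upward Fragility Profile Identify the Propensity Law?

Claude

*Autonomous unpublished manuscript*

## Abstract

The upward fragility profile of a classifier records how far its accuracy at a confidence level can be raised by reweighting inputs within that level, as a function of a budget on the weights. Liang et al. (2026) proved that, under a $\chi^2$ budget, this curve determines the centred law of the correctness propensity. We find exactly how far their theorem extends along the Pearson–Vajda budgets $\mathbb E|r-1|^p\le\rho$. For $1\le p\le\infty$, the upward profile determines every bounded centred law if and only if $p=1$ or $p_*\le p\le2$, where $p_*\approx1.66$ is defined by an explicit inequality. The exponent $2$ therefore cannot be increased at all, and identification also fails on an interval between total variation and $\chi^2$. For every excluded exponent we construct continuum many propensity laws with the same mean, variance and upward profile. The same failure occurs for strongly convex generators that equal Pearson's up to an arbitrarily large weight. Finitely supported laws remain distinguishable from one another for every finite $p$. All results concern the exact population profile in one direction.

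## 1 Introduction

Inputs that receive the same confidence can differ in their probability of being classified correctly. A covariate shift can move mass among them, changing accuracy while leaving the confidence histogram intact. Liang et al. (2026) call the largest such change, as a function of a $\chi^2$ budget, the *fragility profile*. Their Theorem 2 shows that the upward profile alone determines the centred within-level law of the correctness propensity.

Their Appendix H shows that smooth divergences all behave like $\chi^2$ at small budgets. This leaves open whether identification is equally general. We settle the question for the Pearson–Vajda budgets, which contain total variation at $p=1$ and $\chi^2$ at $p=2$. The identifying exponents form the disconnected set
$$\{1\}\cup[p_*,2],\qquad 1.657<p_*<5/3 .$$
For example, identification holds at $p=5/3$ and fails at both $p=3/2$ and $p=2.01$.

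At $p=2$ the law can be read from the curve and its slope. At other exponents in $(1,\infty)$, the curve instead imposes a nonlinear Volterra equation that is singular at the top of the support. Uniqueness depends on whether oscillations can grow out of that point, which is decided by the zeros of one Laplace transform.

**Contributions.**

- The exact set of exponents for which the upward profile identifies all bounded centred laws, including the critical exponent (Theorem 1).
- For every other exponent, continuum many laws sharing mean, variance and upward profile (Theorem 2). For finite $p$, no two finitely supported centred laws share a profile (Proposition 2).
- Counterexamples for divergences whose generator equals Pearson's on any prescribed bounded range of weights (Theorem 3).

## 2 Setup

Fix a classifier and a confidence level, and take all expectations conditionally on that level. Let $\eta(X)\in[0,1]$ be the probability that the prediction at $X$ is correct. Its mean $\mu$ is the reliability of the level, and its variance is the level's grouping loss. Put $Z=\eta-\mu$.

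**Profiles.** A score-preserving shift acts within the level through a weight $r(X)\ge0$ of mean one. For $1\le p<\infty$, the upward profile is
$$\mathcal F_p(\rho)=\sup\big\{\mathbb E[(r-1)Z]:\ r\ge0,\ \mathbb Er=1,\ \mathbb E|r-1|^p\le\rho\big\},\qquad\rho\ge0. \tag{1}$$
For $p=\infty$ the budget is $\|r-1\|_\infty\le\rho$. For a convex generator $f$, the *$f$-profile* uses the budget $\mathbb Ef(r)\le\rho$.

By conditional Jensen, each profile depends only on the law of $Z$. It is positively homogeneous in $Z$, so we may work with arbitrary bounded centred laws and rescale them into $[0,1]$ around any $\mu\in(0,1)$. The profile vanishes identically only when $Z=0$, a case we set aside.

**Depth below the top.** Write
$$Y=\operatorname{ess\,sup}Z-Z,\qquad H(y)=\Pr(Y>y),\qquad M(x)=\int_0^xH(y)\,dy,\qquad w=\Pr(Y=0).$$
Since $Z=\mathbb EY-Y$, the function $M$ determines the centred law.

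**Exponents.** For $1<p<\infty$ put
$$\alpha=\frac1{p-1},\qquad\beta=\alpha-1,\qquad\psi(v)=\operatorname{sgn}(v)|v|^\alpha .$$
Thus $p=2$ corresponds to $\beta=0$, and $p>2$ to $-1<\beta<0$.

## 3 The exact range of exponents

### 3.1 Identification and its failure

The lower threshold is defined through
$$h_\beta(y)=\int_0^yu^\beta\sin(y-u)\,du+\Gamma(1+\beta)\cos\Big(y+\frac{\pi\beta}2\Big),\qquad y\ge0. \tag{2}$$

**Proposition 1 (Critical exponent).** *There is $\beta_*\in(0.5,0.52)$ such that, for $0<\beta\le1$, the minimum of $h_\beta$ is positive, zero or negative according as $\beta<\beta_*$, $\beta=\beta_*$ or $\beta>\beta_*$. The function $h_{\beta_*}$ has exactly one zero, denoted $y_*$.* Proof in Appendix B.

Set $p_*=1+1/(1+\beta_*)$.

**Theorem 1 (Exact range of identifiability).** *Let $1\le p\le\infty$. The map $\mathrm{Law}(Z)\mapsto\mathcal F_p$ is injective on bounded centred laws if and only if $p=1$ or $p_*\le p\le2$.*

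Sufficiency is proved in Appendices A, E and F. Necessity holds even when the reliability and the grouping loss are also known.

**Theorem 2 (Witness laws).** *Let $p\in(1,p_*)\cup(2,\infty]$ and $\mu\in(0,1)$. There are continuum many laws of $\eta$ on $[0,1]$ with mean $\mu$, a common variance, and the same value of $\mathcal F_p(\rho)$ for every $\rho\ge0$.* Proof in Appendix D, and in Appendix A for $p=\infty$.

For finite $p$, each witness has two endpoint atoms and a continuous density between them. No such example exists within the finitely supported laws, which are the laws produced by finite readouts.

**Proposition 2 (Finite laws).** *For $1\le p<\infty$, two finitely supported centred laws with the same $\mathcal F_p$ are equal.* Proof in Appendix E.

### 3.2 Where the thresholds come from

Let $1<p<\infty$. For $x,l>0$ define
$$\Psi(x,l)=\mathbb E\,\psi\big(l-(x-Y)_+\big)=\psi(l-x)+\alpha\int_0^x|x-y-l|^\beta H(y)\,dy. \tag{3}$$
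Let $\lambda(x)$ be the root of $\Psi(x,\cdot)$. We call $\mathcal M=M\circ\lambda^{-1}$ the *trace* of the law.

**Proposition 3 (Trace).** *The function $\lambda$ is an increasing, $1$-Lipschitz homeomorphism of $(0,\infty)$. Two laws have the same $\mathcal F_p$ if and only if they have the same trace.* Proof in Appendix A.

At $p=2$ we have $\lambda(x)=x-M(x)$, so the trace returns $M$. This recovers the theorem of Liang et al. For other exponents, linearising (3) near $x=0$ leads to
$$m_c(\zeta)=\int_0^1|u-c|^\beta u^\zeta\,du,\qquad K(s)=\int_0^\infty|v-1|^\beta e^{-sv}\,dv. \tag{4}$$
The first transform governs laws with a top atom, whose mass fixes $c\in(0,1)$. The second is its rescaled limit as that atom disappears.

Appendix C shows that $K$ has a zero with positive real part exactly when $\beta\notin[0,\beta_*]$. Such a zero produces perturbations of $H$ that oscillate in $\log y$ and leave the trace unchanged to first order. Appendix D corrects them to all orders. When there is no such zero, Appendices E and F prove uniqueness without assuming that the two laws are close or smooth.

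## 4 Budgets that agree with $\chi^2$ on bounded weights

For $p\ne2$, the generator $|r-1|^p$ is not locally quadratic at $1$. One might suspect that this causes the failure. The next example removes that feature.

**Theorem 3 (Changing only the cost of large weights).** *Let $R\ge2$, $\gamma\in(\frac12,1)$ and*
$$f(r)=(r-1)^2-\gamma\,(r-R)_+^2 .$$
*For every $\mu\in(0,1)$, there are continuum many laws of $\eta$ on $[0,1]$ with mean $\mu$, a common variance and a common upward $f$-profile.* Proof in Appendix G.

This generator is continuously differentiable, strongly convex and equal to Pearson's on $[0,R]$. So a generator can agree with Pearson's on any prescribed bounded range of weights and still fail to identify the law.

## 5 Related work

**Fragility and grouping loss.** The profile and the case $p=2$ of Theorem 1 are due to Liang et al. (2026), the closest earlier work. They make no identification claim for other divergences. Perez-Lebel et al. (2023) study the within-level variance as grouping loss.

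**Robust expectations.** The budgets in (1) are those of Vajda (1973). The duality behind Proposition 3 is standard (Ben-Tal and Teboulle, 2007), and Duchi and Namkoong (2021) give its Cressie–Read form. De Bock (2026) computes extremal expectations over total-variation and $\chi^2$ balls. Our cases $p=1$ and $p=\infty$ are elementary. We know of no earlier treatment of the inverse problem for $1<p<\infty$ with $p\ne2$.

**Characterisations of distributions.** Mean residual life determines a distribution, whereas a percentile residual life function generally does not (Arnold and Brockett, 1983; Gupta and Langford, 1984; Joe, 1985). That non-uniqueness comes from periodic solutions of Schröder's equation and is a precedent for our oscillating witnesses.

**Analytic tools.** We use Wiener-algebra methods for Volterra equations (Paley and Wiener, 1934; Gripenberg et al., 1990). Testing scale-invariant Volterra operators on powers is standard (Vainikko, 2009). The multiplier in Lemma 2 comes from the unimodality criterion of Askey (1975). Appendix F adapts the classical method of slowly varying amplitudes.

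## 6 Limitations and conclusion

We study one direction of the exact profile. The results hold for the downward profile by replacing $Z$ with $-Z$, but we do not determine what both directions identify jointly. For finite $p$ the witnesses come from a local construction, and we give no lower bound on their separation. The generator in Theorem 3 is not twice differentiable at $R$. We prove no stability or finite-sample statement.

Whether worst-case upward drift reveals the whole centred propensity law depends on how shifts are priced. Among $L^p$ budgets, it does so for all bounded laws exactly when $p\in\{1\}\cup[p_*,2]$, and $\chi^2$ is the largest such exponent.

**Reproducibility statement.** Apart from standard constants, the proofs use three numerical values. They follow from the alternating series in Appendix B.

## References

- B. C. Arnold and P. L. Brockett (1983). When does the βth percentile residual life function determine the distribution? *Oper. Res.* 31, 391–396.
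- V. I. Arnold (1988). *Geometrical Methods in the Theory of Ordinary Differential Equations*, 2nd ed. Springer.
- R. Askey (1975). Some characteristic functions of unimodal distributions. *J. Math. Anal. Appl.* 50.
- A. Ben-Tal and M. Teboulle (2007). An old-new concept of convex risk measures: the optimized certainty equivalent. *Math. Finance* 17.
- J. De Bock (2026). Computing lower expectations with respect to total variation distance and chi-squared divergence balls. arXiv:2605.30091.
- J. Duchi and H. Namkoong (2021). Learning models with uniform performance via distributionally robust optimization. *Ann. Statist.* 49.
- G. Gripenberg, S.-O. Londen and O. Staffans (1990). *Volterra Integral and Functional Equations*. Cambridge University Press.
- R. C. Gupta and E. S. Langford (1984). On the determination of a distribution by its median residual life function: a functional equation. *J. Appl. Probab.* 21, 120–128.
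- H. Joe (1985). Characterizations of life distributions from percentile residual lifetimes. *Ann. Inst. Statist. Math.* 37, 165–172.
- W. Liang, L. Yue, W. E. Zhang, M. Guo, O. Maennel and W. Chen (2026). How much can reliability drift under a fixed confidence distribution? arXiv:2609.38917.
- R. Paley and N. Wiener (1934). *Fourier Transforms in the Complex Domain*. AMS.
- A. Perez-Lebel, M. Le Morvan and G. Varoquaux (2023). Beyond calibration: estimating the grouping loss of modern neural networks. *ICLR*.
- G. Vainikko (2009). Cordial Volterra integral equations 1. *Numer. Funct. Anal. Optim.* 30.
- I. Vajda (1973). $\chi^\alpha$-divergence and generalized Fisher's information. *Trans. Sixth Prague Conf. on Information Theory*.

## Appendix A. The trace and the elementary exponents

**Proof of Proposition 3.** The function $\Psi$ is continuous, strictly increasing in $l$ and strictly decreasing in $x$. Also $\Psi(x,0)<0<\Psi(x,x)$. Hence $\lambda$ is continuous and strictly increasing, with $x-\|Y\|_\infty\le\lambda(x)<x$. It is $1$-Lipschitz because $\Psi(x+d,l+d)\ge\Psi(x,l)$ for $d\ge0$.

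The profile is continuous, concave and non-decreasing. It therefore determines, and is determined by,
$$\Phi(l)=\sup_{\rho\ge0}\{\mathcal F_p(\rho)-l\rho/p\}=\sup_{u\ge-1,\ \mathbb Eu=0}\mathbb E\big[-uY-l|u|^p/p\big],\qquad l>0.$$
Put $x=\lambda^{-1}(l)$ and $u_l=\psi\big((x-Y)_+/l-1\big)$. Then $\mathbb Eu_l=0$, and $u_l$ maximises $u(x-l-Y)-l|u|^p/p$ pointwise over $u\ge-1$. It is therefore optimal. With $\rho_l=\mathbb E|u_l|^p$, substitution gives
$$\Phi(l)=(1-1/p)\,l\rho_l+\mathbb E(Y-x)_+ .$$
The convex function $\Phi$ has the continuous subgradient $-\rho_l/p$, so this is its derivative. Thus
$$\Phi(l)+(p-1)\,l\,\Phi'(l)=\mathbb EY-\mathcal M(l).$$
Since $\mathcal M(0+)=0$, the function $\Phi$ determines $\mathcal M$. Conversely, $\mathcal M(\infty)=\mathbb EY$, and the displayed equation has only one solution that is bounded near zero. ∎

**The exponent $p=2$.** Here $\lambda^{-1}(l)=l+\mathcal M(l)$, so the trace determines $M$.

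**The exponent $p=1$.** Let $Y^*$ be the decreasing quantile function of $Y$, and let $\rho\le2$. A feasible $u=r-1$ satisfies $0\le u_-\le1$ and $\mathbb Eu_-\le\rho/2$, so $-\mathbb E[uY]\le\int_0^{\rho/2}Y^*$. This bound is approached by moving the deepest mass $\rho/2$ onto $\{Y<\varepsilon\}$. Hence $\mathcal F_1(\rho)=\int_0^{\rho/2}Y^*$, which determines the law.

**The exponent $p=\infty$.** Always $\mathcal F_\infty(\rho)\le\min(\rho,1)\,\mathbb EY$. If $w=\frac12$, equality is attained by $u=\min(\rho,1)(2\cdot\mathbf 1_{Y=0}-1)$. Continuum many laws with $w=\frac12$ share their first two moments, which proves Theorem 2 for $p=\infty$.

## Appendix B. Proof of Proposition 1

For $0<\beta\le1$, write $h=h_\beta$. Then
$$h''+h=y^\beta,\qquad h(0)=\Gamma(\alpha)\cos\tfrac{\pi\beta}2,\qquad h'(0)=-\Gamma(\alpha)\sin\tfrac{\pi\beta}2 .$$
Integration by parts gives $h(y)\ge y^\beta-4$. So $\nu(\beta)=\min h_\beta$ is continuous, and the minimisers are locally bounded in $\beta$.

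*Step 1 (location of a touching point).* Suppose $\beta<1$ and $\nu(\beta)=0$, and let $y$ be a minimiser. Then $y>0$ and $h(y)=h'(y)=0$. Solving the differential equation from $y$ gives
$$h(t)=\int_t^yu^\beta\sin(u-t)\,du,\qquad\int_0^yu^\beta e^{iu}\,du=\Gamma(\alpha)e^{i\pi(1-\beta)/2}. \tag{5}$$
If $y\ge2\pi$, then $h(y-2\pi)<0$ because $u^\beta$ increases, which is impossible. If $\pi\le y<2\pi$, the second integral has real part
$$y^\beta\sin y-\beta\int_0^yu^{\beta-1}\sin u\,du<0,$$
contradicting (5). Hence $y<\pi$.

Multiply the second identity in (5) by $e^{-iy/2}$. Both $u^\beta+(y-u)^\beta$ and $\cos(u-y/2)$ decrease with $|u-y/2|$. Chebyshev's integral inequality applied to the real part gives
$$2y^\beta\sin(y/2)\le\Gamma(2+\beta)\le2^\beta .$$
Since $\sqrt2\,\pi/4>1$, this forces $y<\pi/2$. The first identity in (5) now shows that $h$ has no zero before $y$, so the minimiser is unique.

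The imaginary part of the rotated integral is positive, so $y/2<\pi(1-\beta)/2$. Therefore $\varphi:=y-\pi(1-\beta)/2$ satisfies $\varphi<y/2<\pi/4$.

*Step 2 (direction of crossing).* The equation $h(y)=0$ reads
$$I:=\int_0^yu^\beta\sin(y-u)\,du=\Gamma(\alpha)\sin\varphi .$$
As $I>0$, we have $0<\varphi<\pi/4$. Consequently
$$\partial_\beta h_\beta(y)\le I\Big[\log y-\frac{\Gamma'(\alpha)}{\Gamma(\alpha)}-\frac\pi2\cot\varphi\Big]\le I\,(0.46+0.58-1.57)<0 .$$
By Danskin's theorem, $\nu$ has a negative derivative at each of its zeros in $(0,1)$. It thus has at most one such zero. Also $\nu(1)<0$, because $h_1(y)=y-2\sin y$.

*Step 3 (bracketing).* The integral in (2) equals
$$\sum_{j\ge0}\frac{(-1)^jy^{\beta+2j+2}}{(\beta+1)(\beta+2)\cdots(\beta+2j+2)} .$$
At $y_0=5/4$ this gives, to within $10^{-3}$,
$$h_{0.52}(y_0)=-0.007,\qquad a:=h_{1/2}(y_0)=0.025,\qquad a':=h_{1/2}'(y_0)=-0.017 .$$
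So $\nu(0.52)<0$. With $d=y-y_0$,
$$h_{1/2}(y)=a\cos d+a'\sin d+\int_{y_0}^y\sqrt u\,\sin(y-u)\,du .$$
The integral is at least $\frac12(1-\cos d)$. This follows from integration by parts when $y\ge y_0$, and from Chebyshev's inequality when $y\le y_0$. Hence
$$\nu(\tfrac12)\ge\tfrac12-\sqrt{(\tfrac12-a)^2+a'^2}>0 .\qquad∎$$

## Appendix C. Zeros of the two transforms

Let $\mathbb C_+=\{\operatorname{Re}s>0\}$ and $P(s)=sK(s)$. For every $\beta>-1$, splitting the integral at $v=1$ gives
$$K(s)=e^{-s}s^{-\alpha}\Big[\Gamma(\alpha)+\int_0^su^\beta e^u\,du\Big],\qquad sK'=1-(s+\alpha)K. \tag{6}$$
This continues $K$ across the imaginary axis away from zero. For $y>0$,
$$\operatorname{Re}P(iy)=-y\operatorname{Im}K(iy)=y^{-\beta}h_\beta(y). \tag{7}$$
For $\beta=0$ we have $K=1/s$. For $\beta>0$,
$$P(s)=1-\beta\int_0^1(1-v)^{\beta-1}e^{-sv}\,dv+\Gamma(\alpha)e^{-s}s^{-\beta}. \tag{8}$$
Finally, integrating the derivative of $\psi(u-c)u^\zeta$ over $[0,1]$ gives, for $\operatorname{Re}\zeta>0$,
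$$c\,\zeta\,m_c(\zeta-1)+(1-c)^\alpha=(\alpha+\zeta)\,m_c(\zeta). \tag{9}$$

**Lemma 1.**

1. *If $K$ has no zero in $\mathbb C_+$, then $\beta\le1$ and $\operatorname{Im}K<0$ in the open first quadrant.*
2. *If $-1<\beta<0$ or $\beta>\beta_*$, then $K$ has a zero in $\mathbb C_+$.*
3. *If $0<\beta<\beta_*$, then $P$ has no zero in $\overline{\mathbb C}_+\setminus\{0\}$. If $\beta=\beta_*$, its zeros there are exactly $\pm iy_*$.*

*Proof.* (1) Take the continuous argument of $K$ that vanishes on the positive axis. Uniformly in closed subsectors of $\mathbb C_+$, we have $K\sim\Gamma(\alpha)s^{-\alpha}$ at zero and $K\sim1/s$ at infinity. Along the ray $\arg s=\varphi\in(0,\pi/2)$, the argument of $K$ therefore runs from $-\alpha\varphi$ to $-\varphi$.

By (6), its derivative with respect to $\log|s|$ is $\operatorname{Im}(1/K)-\operatorname{Im}s$. This is negative whenever $K$ is real, so multiples of $\pi$ can only be crossed downwards. The argument starts below $0$ and ends above $-\pi$, and hence stays in $(-\pi,0)$. In particular $\alpha\varphi\le\pi$ for all $\varphi<\pi/2$, so $\beta\le1$.

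(2) By (1) and (7), absence of zeros implies $\beta\le1$ and $h_\beta\ge0$. Proposition 1 then excludes $\beta>\beta_*$. For $-1<\beta<0$, the identity $\int_0^\infty u^\beta e^{-iu}du=\Gamma(\alpha)e^{-i\pi\alpha/2}$ gives
$$h_\beta(y)=-2\Gamma(\alpha)\sin(\pi\beta/2)\sin y+o(1)\qquad(y\to\infty),$$
which changes sign.

(3) By (8), $\operatorname{Re}P$ tends to $1$ at infinity and to $+\infty$ at zero. By (7) it is non-negative on the axis. The minimum principle makes it positive in $\mathbb C_+$. A zero on the axis requires $h_\beta=0$. Finally, (5) and (6) give $P(\pm iy_*)=0$ when $\beta=\beta_*$. ∎

**Lemma 2.** *If $0<\beta\le\beta_*$ and $0<c<1$, then $m_c(\zeta)\ne0$ for $\operatorname{Re}\zeta\ge0$.*

*Proof.* The function is positive for real $\zeta$. By symmetry, take $\zeta=\sigma+i\omega$ with $\omega>0$. With $\ell=-\log c$, a logarithmic substitution gives
$$-\operatorname{Im}m_c(\zeta)=c^\beta\int_0^\infty g(u)\phi(u)\sin(\omega u)\,du,$$
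where
$$g(u)=|u-\ell|^\beta e^{-(\sigma+1/2)u},\qquad\phi(u)=e^{-u/2}\Big(\int_0^1e^{-t(u-\ell)}dt\Big)^\beta .$$
By Lemma 1(1) and (3), the sine transform $g_{\sin}$ is positive on $(0,\infty)$.

Let $\kappa_j$ be the cumulants of the density proportional to $e^{-t(u-\ell)}$ on $[0,1]$, and put $a=\frac12+\beta\kappa_1$. Since $|\kappa_3|\le\kappa_2$,
$$-\phi'''/\phi=a^3+3a\beta\kappa_2+\beta\kappa_3>0 .$$
Hence $\phi(u)=\frac12\int_0^\infty(T-u)_+^2\,(-\phi'''(T))\,dT$ is a positive mixture of the functions $(T-u)_+^2$.

The cosine transform of $(T-u)_+^2$ at $\xi$ is $2T^3(\tau-\sin\tau)/\tau^3$, with $\tau=T\xi$. This decreases strictly, because $\tau-3\sin\tau/(2+\cos\tau)$ vanishes at zero and has derivative $(1-\cos\tau)^2/(2+\cos\tau)^2$. Thus $\phi_{\cos}$ is strictly decreasing. Parseval's identity gives
$$\int_0^\infty g\phi\sin(\omega u)\,du=\frac1\pi\int_0^\infty g_{\sin}(\xi)\big[\phi_{\cos}(|\xi-\omega|)-\phi_{\cos}(\xi+\omega)\big]d\xi>0 .\qquad∎$$

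## Appendix D. Construction of the witnesses (Theorem 2)

Let $p\in(1,p_*)\cup(2,\infty)$. We construct many survival functions satisfying $\lambda=\kappa M+\varepsilon M^2$ with the same constants $\kappa,\varepsilon>0$.

*Step 1 (a non-resonant exponent).* Dominated convergence gives $\ell^{-\alpha}m_{e^{-\ell}}(s/\ell)\to K(s)$ locally uniformly in $\mathbb C_+$ as $\ell\downarrow0$. By Lemma 1(2) and Hurwitz's theorem, we can fix $c\in(0,1)$ so that $m_c(1+\cdot)$ has a zero with real part greater than $1$.

Choose a closed sector $\Sigma=\{|\arg\zeta|\le\varphi\}\cup\{0\}$, with $\varphi<\pi/2$, that contains this zero. By Watson's lemma, $\zeta m_c(\zeta)\to(1-c)^\beta$ at infinity in $\Sigma$. So $m_c(1+\cdot)$ has finitely many zeros in $\Sigma$, none of them real. Let $\omega$ be one with largest real part.

For $n\in\mathbb N_0^3$ put
$$\omega_n=n_0+n_1\omega+n_2\bar\omega\in\Sigma .$$
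Then $|\omega_n|\asymp|n|$. By maximality, $m_c(1+\omega_n)$ vanishes only for $n=(0,1,0)$ and $n=(0,0,1)$.

*Step 2 (a uniform bound).* The formula
$$m_T(\zeta)=T^{\alpha+\zeta}\int_0^1(1-v)^\beta v^\zeta dv+(1-T)^\alpha\int_0^1(1-v)^\beta\big(1-(1-T)v\big)^\zeta dv$$
extends $m_T$ holomorphically to a small disc $|T-c|\le\delta$. On that disc,
$$\log(1-(1-T)v)=\log(1-(1-c)v)+O(\delta v).$$
For small $\delta$ there is therefore $c_0>0$ with $|(1-(1-T)v)^\zeta|\le e^{-c_0|\zeta|v}$ for all $\zeta\in\Sigma$ and $v\in[0,1]$. It follows that $|m_T(\zeta)|\le C/(1+|\zeta|)$. Cauchy's estimates give
$$m_T(\zeta)=\sum_{j\ge0}q_j(\zeta)(T-c)^j,\qquad|q_j(\zeta)|\le\frac{C\delta^{-j}}{1+|\zeta|}. \tag{10}$$

*Step 3 (solving the equation).* For $k=0,1$, let $\mathcal B_k$ be the Banach algebra of series $\sum a_n\xi^n$ in $\xi=(\xi_0,\xi_1,\xi_2)$ with norm $\sum(1+|n|)^k|a_n|$. By (10), the diagonal operator $Q_j\xi^n=q_j(\omega_n)\xi^n$ maps $\mathcal B_0$ to $\mathcal B_1$ with norm at most $C\delta^{-j}$. Put
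$$H_0=\frac{c^\alpha}{c^\alpha+(1-c)^\alpha},\qquad\kappa=\frac{1-c}{H_0}.$$
For $H=\sum a_n\xi^n\in\mathcal B_0$, define
$$\tilde H=\sum\frac{a_n\xi^n}{1+\omega_n},\qquad T=1-\kappa\tilde H-\varepsilon\xi_0\tilde H^2,\qquad\mathcal N(H,\varepsilon)=\alpha\sum_j(T-c)^jQ_jH-T^\alpha .$$
The map $\mathcal N$ is holomorphic into $\mathcal B_1$ near $(H_0,0)$.

Since $\alpha m_T(0)=T^\alpha+(1-T)^\alpha$, we have $\mathcal N(H_0,0)=0$ and
$$\partial_T\big[\alpha H_0m_T(0)-T^\alpha\big]_{T=c}=-\alpha H_0(1-c)^\beta/c .$$
So $\partial_H\mathcal N(H_0,0)$ multiplies $\xi^n$ by $d(\omega_n)$, where, by (9),
$$d(\zeta)=\alpha m_c(\zeta)+\frac{\alpha(1-c)^\alpha}{c(1+\zeta)}=\frac{\alpha(\alpha+1+\zeta)}{c(1+\zeta)}\,m_c(1+\zeta).$$
This multiplier vanishes on $\xi_1$ and $\xi_2$. On all other monomials, its modulus is comparable to $(1+|n|)^{-1}$.

Let $\mathcal B_k^\circ$ consist of the series whose coefficients of $1,\xi_1,\xi_2$ vanish. For $g\in\mathcal B_0^\circ$ put $H=H_0+a\xi_1+a'\xi_2+g$. The terms of $\mathcal N(H,\varepsilon)$ of degree at most one reduce to
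$$\big[d(1)\,g_{(1,0,0)}+\varepsilon\alpha H_0^3(1-c)^\beta/c\big]\,\xi_0 . \tag{11}$$
Thus $\mathcal N(H,\varepsilon)\in\mathcal B_1^\circ$. Its derivative in $g$ at the base point is an isomorphism $\mathcal B_0^\circ\to\mathcal B_1^\circ$. The implicit function theorem gives a unique small solution $g$ of $\mathcal N=0$, depending continuously on small $(\varepsilon,a,a')$.

*Step 4 (probability laws).* Fix a small $\varepsilon>0$. Let $a$ range over a small disc, and set $a'=\bar a$. By uniqueness, the solution is unchanged when coefficients are conjugated and $\xi_1,\xi_2$ are exchanged. Therefore
$$H_a(y)=H(y,y^\omega,y^{\bar\omega})$$
is real on $(0,1]$. Put $M_a(x)=\int_0^xH_a$. Evaluating $\mathcal N=0$ at $\xi=(x,x^\omega,x^{\bar\omega})$ gives
$$\alpha\int_0^1|u-T|^\beta H_a(xu)\,du=T^\alpha,\qquad x(1-T)=\kappa M_a(x)+\varepsilon M_a(x)^2. \tag{12}$$

By (11), the coefficient of $y$ in $H_a$ is negative and independent of $a$. All other non-constant terms have exponents with real part at least $\min(2,\operatorname{Re}\omega)>1$. So there is $y_0>0$, independent of $a$, such that $H_a$ decreases on $[0,y_0]$ and stays above $H_0/2$ there.

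Put $M_0=H_0y_0/2$, and choose $x_a\le y_0$ with $M_a(x_a)=M_0$. Let $Y_a$ have survival function $H_a$ on $[0,x_a)$ and zero afterwards. Write $\Lambda(m)=\kappa m+\varepsilon m^2$. By (3) and (12), the trace of $Y_a$ is $\min\{\Lambda^{-1}(l),M_0\}$. By Proposition 3, all the centred variables $M_0-Y_a$ have the same profile.

These laws are distinct. Indeed, $a$ is the coefficient of $y^\omega$ in $H_a$, and such an expansion is unique because only finitely many exponents lie in any left half-plane.

Finally, $\operatorname{Var}Y_a$ is a continuous real function on a disc. One of its level sets therefore has the cardinality of the continuum. A common rescaling around $\mu$ completes the proof. ∎

## Appendix E. Uniqueness

Let $1<p<\infty$, and let $Y_1,Y_2$ have the same trace. Subscripts refer to these two laws. Put $D=M_1-M_2$, extended by zero to the negative axis. It is bounded and $1$-Lipschitz. Write
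$$\|D\|_x=\sup_{y\le x}|D(y)|,\qquad\lambda=\max(\lambda_1,\lambda_2),$$
$$A_lD(x)=\int_0^x\Big|\frac{x-y}l-1\Big|^\beta D'(y)\,dy,\qquad\vartheta_i(y,l)=\mathbb E\Big[\Big|\frac{y-Y_i}l-1\Big|^\beta;\,Y_i<y\Big].$$

### E.1 A comparison identity and continuation

Fix $x>0$. Suppose $l=\lambda_1(x)\ge\lambda_2(x)$, and put $x'=\lambda_2^{-1}(l)\ge x$. Then $M_1(x)=M_2(x')$ and $\Psi_1(x,l)=\Psi_2(x',l)=0$. Using (3), we obtain
$$D(x)=\int_x^{x'}H_2(y)\,dy,\qquad A_lD(x)=-\int_x^{x'}\vartheta_2(y,l)\,dy. \tag{13}$$
In the opposite case, exchange the indices and reverse both signs. In either case,
$$D(x)\,A_{\lambda(x)}D(x)\le0 .$$

**Lemma 3.** *If $D$ vanishes near zero, then $D\equiv0$.*

*Proof.* Suppose $D=0$ on $[0,x_0]$, and let $x_0\le x\le x_0+\delta\lambda(x_0)$ with $\delta<1$. Integration by parts gives
$$|A_{\lambda(x)}D(x)-D(x)|\le|1-(1-\delta)^\beta|\,\|D\|_x .$$
Choose $\delta$ so that the factor is at most $\frac12$. The sign inequality yields $|D(x)|\le\frac12\|D\|_x$, so $D$ vanishes on the longer interval. The step length does not decrease under iteration. ∎

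**The top atoms agree.** Dividing (3) by $x^\alpha$ and letting $x\downarrow0$ shows that $\lambda_i(x)/x\to1-c_i$, where
$$(1-w_i)(1-c_i)^\alpha=w_ic_i^\alpha .$$
Hence $l/\mathcal M(l)\to(1-c_i)/(1-w_i)$ as $l\downarrow0$. This limit is strictly increasing in $w_i$, so $w_1=w_2=:w$ and $c_1=c_2=:c$.

For finitely supported laws it follows that $D=0$ near zero. Lemma 3 and the case $p=1$ prove **Proposition 2**.

### E.2 Two tools

From now on $0<\beta\le\beta_*$, and $o(1)$ refers to $x\downarrow0$. It remains to show that $D$ vanishes near zero.

With $k_l(v)=|v-l|^\beta$, integration by parts gives
$$l^\beta A_lD(x)=l^\beta D(x)+\int_0^\infty k_l'(v)D(x-v)\,dv .$$
Since $0<\beta<1$, scaling gives $\|k_l'-k_{l'}'\|_{L^1(\mathbb R)}=C|l-l'|^\beta$. Therefore
$$|l^\beta A_lD(x)-l'^\beta A_{l'}D(x)|\le C|l-l'|^\beta\|D\|_x . \tag{14}$$

Let $\mathcal W$ be the algebra of Laplace transforms of measures $a\delta_0+g(v)\,dv$ with $g\in L^1(0,\infty)$. We use the Paley–Wiener theorem: an element of $\mathcal W$ with no zero in $\overline{\mathbb C}_+\cup\{\infty\}$ is invertible in $\mathcal W$.

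For small $x$, (13) can be written as
$$A_{\lambda(x)}D(x)=-\theta(x)D(x), \tag{15}$$
where $\theta\ge0$ is the ratio of the two integrals. If $x'=x$, both sides vanish and any value of $\theta$ may be used. We take it to be $(1-c)/c$.

### E.3 Laws with a top atom

Suppose $w>0$. Uniformly for $y\in[x,x']$ in (13), we have $H_2(y)\to1-w$ and $\vartheta_2(y,l)\to w\,(c/(1-c))^\beta$. Hence $\theta\to(1-c)/c$. Define
$$LD(x)=A_{(1-c)x}D(x)+\frac{1-c}cD(x)=\frac{D(x)}c-(1-c)^{-\beta}\int_0^1D(xu)\,d|u-c|^\beta .$$
By (14) and (15), $LD(x)=o(1)\|D\|_x$.

In the variable $\log x$, the operator $L$ is a causal convolution whose symbol lies in $\mathcal W$ and equals $1/c$ at infinity. Applying $L$ to $x^\zeta$ and using (9), that symbol is
$$\frac{(\alpha+\zeta)\,m_c(\zeta)}{c(1-c)^\beta}.$$
By Lemma 2 it is invertible. Thus $\|D\|_x\le C\|LD\|_x=o(1)\|D\|_x$, and $D$ vanishes near zero.

### E.4 Laws without a top atom

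Suppose $w=0$. If $y\le\lambda_i^{-1}(l)$, then $\Psi_i(y,l)\ge0$, which gives $\mathbb E\big((y-Y_i)/l-1\big)_+^\alpha\le1$. Hölder's inequality then yields
$$\vartheta_i(y,l)\le2\Pr(Y_i<y)^{1/\alpha}.$$
So $\theta=o(1)$. Implicit differentiation of (3) gives, almost everywhere,
$$\lambda_i'(x)=\frac{\vartheta_i(x,\lambda_i(x))}{\vartheta_i(x,\lambda_i(x))+H_i(x)}=o(1). \tag{16}$$

Let $\epsilon(x)=o(1)$ bound both $\theta$ and the Lipschitz constant of $\lambda$ on $(0,x]$. Apply (15) at the point $x-lv$, and then (14). With $l=\lambda(x)$, this gives for all $v\ge0$
$$|A_lD(x-lv)|\le\big[\epsilon+C\min(1,\epsilon v)^\beta\big]\|D\|_x . \tag{17}$$
By dominated convergence, the integral of the left side against any fixed finite measure is $o(1)\|D\|_x$.

The binomial series shows that $(s/(1+s))^\beta\in\mathcal W$. By (8),
$$P_0(s)=\Big(\frac s{1+s}\Big)^\beta P(s)$$
also lies in $\mathcal W$, with $P_0(0)=\Gamma(\alpha)$ and $P_0(\infty)=1$.

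If $\beta<\beta_*$, Lemma 1(3) shows that $1/P=(s/(1+s))^\beta/P_0$ is the transform of a finite measure $\varrho$. The Laplace transform of $A_lD$ is $P(ls)\hat D(s)$. Hence, with $l=\lambda(x)$,
$$D(x)=\int A_lD(x-lv)\,\varrho(dv)=o(1)\|D\|_x .$$
Again $D$ vanishes near zero. This proves identification for $p_*<p<2$.

## Appendix F. The critical exponent

It remains to treat $\beta=\beta_*$ and $w=0$. Estimates (16) and (17) still hold. Now $P$ vanishes at $\pm s_*$, where $s_*=iy_*$. We show that the corresponding oscillation grows too slowly to start from zero.

*Step 1 (removing the poles).* By (6), $sP'=s-(s+\beta)P$. Therefore $P'(\pm s_*)=1$ and $s_*P''(s_*)=-(s_*+\beta)$. Put $Q=P/(s-s_*)$. Then
$$\frac{sQ'}P=\frac{s/P-s-\beta}{s-s_*}-\frac s{(s-s_*)^2}.$$
Computing residues gives
$$\frac1P=\frac1{s-s_*}+\frac1{s+s_*}+\hat\varrho_1,\qquad\frac{sQ'}P=-\frac{\beta+s_*}{2(s-s_*)}+\frac1{2(s+s_*)}+\hat\varrho_2, \tag{18}$$
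with remainders that are holomorphic at $\pm s_*$.

We use Wiener's localisation principle in the following form. Let a function be holomorphic in $\mathbb C_+$ and continuous up to $i\mathbb R\cup\{\infty\}$. Suppose that near each boundary point it is either holomorphic across the axis, or a quotient of elements of $\mathcal W$ with non-vanishing denominator. Then it lies in $\mathcal W$.

Both remainders meet these conditions, because $1/P=(s/(1+s))^\beta/P_0$. So $\varrho_1$ and $\varrho_2$ are finite measures.

*Step 2 (the amplitude).* Define
$$B(x,l)=\int_0^\infty e^{s_*v}A_lD(x-lv)\,dv,\qquad E_j(x,l)=\int A_lD(x-lv)\,\varrho_j(dv).$$
The Laplace transform of $B(\cdot,l)$ is $Q(ls)\hat D(s)$. Comparing transforms and using (18) gives
$$D=B+\bar B+E_1,\qquad l\,\partial_xB=s_*B+A_lD,\qquad l\,\partial_lB=-\frac{\beta+s_*}2B+\frac12\bar B+E_2 . \tag{19}$$
The derivative identities hold first in integrated form. Their right sides are jointly continuous, so $B$ is $C^1$.

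Put $b(x)=B(x,\lambda(x))$ and $N(x)=\sup_{(0,x]}|b|$. By (17) and the first two identities in (19),
$$D(x-\lambda(x)v)=2\operatorname{Re}\big(e^{-s_*v}b(x)\big)+o(1)\|D\|_x$$
uniformly for $0\le v\le2\pi/y_*$.

For small $x$ this gives $|b(x)|\le\|D\|_x$, so $N$ is finite. Taking $v=0$ gives $\|D\|_x\le3N(x)$. Since $D$ is $1$-Lipschitz, its oscillation over the period gives $4|b(x)|\le C\lambda(x)+o(1)N(x)$. Hence
$$N(x)\le C\lambda(x). \tag{20}$$

*Step 3 (growth of the amplitude).* By (15), (17) and (19), almost everywhere,
$$\lambda b'=s_*b-\theta D+\lambda'\Big[-\frac{\beta+s_*}2b+\frac12\bar b+o(1)N\Big].$$
Multiply by $2\bar b$ and take real parts. Since $D=2\operatorname{Re}b+o(1)N$ and $\theta\ge0$,
$$\lambda\,(|b|^2)'\le\big[(1-\beta)\lambda'+o(1)(\lambda'+\theta)\big]N^2. \tag{21}$$

*Step 4 (controlling $\theta$).* We claim that, for small $x_0<x_1$,
$$\int_{x_0}^{x_1}\frac\theta\lambda\le C\log\frac{\lambda(x_1)}{\lambda(x_0)}+C. \tag{22}$$
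By symmetry it suffices to integrate over $\{\lambda_1\ge\lambda_2\}$. In the notation of (13), every $y\le x'$ satisfies
$$\vartheta_2(y,l)\le\vartheta_2(x',l)+\Pr(0<x'-Y_2<2l).$$
Together with (16), this gives almost everywhere
$$\theta(x)\le4\lambda_2'(x')+2\Pr\big(0<x'-Y_2<2\lambda_2(x')\big).$$
The map $x\mapsto x'=M_2^{-1}(M_1(x))$ is bi-Lipschitz near zero, and $\lambda(x)=\lambda_2(x')$. After changing variables, the first term contributes the logarithm in (22).

For the second term, $\lambda_2$ is $\frac14$-Lipschitz near zero. Its event therefore forces $Y_2<x'<Y_2+4\lambda_2(Y_2)$, where also $\lambda_2(x')\ge\lambda_2(Y_2)$. By Fubini, the integral of the probability against $dx'/\lambda_2(x')$ is at most $4$. This proves (22).

*Step 5 (conclusion).* Fix a sufficiently small $x_1$. Gronwall's inequality, with (21), (22) and then (20), gives
$$N(x_1)^2\le C\,N(x_0)^2\,\frac{\lambda(x_1)}{\lambda(x_0)}\le C'\lambda(x_0)\lambda(x_1).$$
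Letting $x_0\downarrow0$ shows that $N(x_1)=0$. So $D$ vanishes near zero, and Lemma 3 completes the proof of Theorem 1. ∎

## Appendix G. Proof of Theorem 3

Put $b=\gamma/(1-\gamma)>1$, $U(x)=\mathbb E(x-Y)_+$ and $V(x)=\frac12\mathbb E(x-Y)_+^2$.

*Step 1 (what fixes the profile).* As in Appendix A, the profile is determined by $\Phi(l)=\sup_r\mathbb E[rZ-lf(r)/2]$. Pointwise maximisation gives the optimal weight $r=v_++b(v-R)_+$ with $v=(x-Y)/l$. Here $x=x(l)$ solves
$$U(x)+bU(t)=l,\qquad t=x-Rl .$$
Substitution gives $\Phi(l)=\mathbb EY+l/2+G(l)/l$, where
$$G(l)=\min_x\{V(x)+bV(x-Rl)-lx\}.$$
We have $G(0+)=0$ and $G'(l)=-Rl-g(l)$, with $g(l)=t+bRU(t)$. So $\mathbb EY$ and $g$ determine the profile. They also determine the variance, because for large $l$ the minimiser is $x=l+\mathbb EY$ and $G(l)=\frac12\mathbb E(x-Y)^2-lx$.

*Step 2 (a base law).* Choose $c<1$ with $bc^3>1$, and put $w=(1-c)/(R(1+bc))$. Let $Y$ equal zero with probability $w$ and otherwise be uniform on $(0,1)$. On $[0,1]$,
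$$U(x)=wx+(1-w)x^2/2 .$$
Since $w<1/R<U(1)$, there is a unique $x_1\in(0,1)$ with $U(x_1)=x_1/R=:l_1$. We have $t(l)>0$ exactly for $0<l<l_1$. On $[0,l_1]$ the functions $x,t,g$ are analytic, with $x'>0$, $g'(0)>0$, and $t/x\to c$ at zero.

*Step 3 (other invariant curves).* Near the origin, define the analytic map
$$\Pi(t,u)=(t+Rl,\ l-bu),\qquad l=g^{-1}(t+bRu).$$
It preserves the graph of the quadratic $U$, with multiplier $1/c$. Its Jacobian determinant at the origin is $-b$, so the other eigenvalue is $-bc$.

Both eigenvalues have modulus greater than one. Neither is a monomial of degree at least two in the pair, by comparison of signs and moduli. Under these two conditions, Poincaré's linearisation theorem (Arnold, 1988) gives real-analytic coordinates in which
$$\Pi(\xi,\upsilon)=(\xi/c,\,-bc\,\upsilon).$$
Comparing Taylor coefficients shows that the graph of $U$ is $\{\upsilon=0\}$. Orient $\xi$ to increase with $t$.

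Define $\sigma$ by $c^{-\sigma}=bc$, so that $\sigma>2$. Every curve
$$\upsilon=\varepsilon\,\xi^\sigma\cos\big(\pi\log\xi/\log(1/c)\big),\qquad\xi>0,$$
is invariant. These curves are the graphs of distinct functions $U_\varepsilon$ near zero. They converge to $U$ in $C^2$ as $\varepsilon\to0$, and they satisfy $U_\varepsilon(0)=0$ and $U_\varepsilon'(0)=w$. For small $l$, invariance says that
$$t+bRU_\varepsilon(t)=g(l)\quad\Longrightarrow\quad U_\varepsilon(t+Rl)=l-bU_\varepsilon(t). \tag{23}$$

*Step 4 (continuation and gluing).* Use (23) to extend $U_\varepsilon$ as $l$ increases to $l_1$. The lag $Rl$ is now bounded below, so finitely many steps suffice, each using only values already defined. Since $1+bRU'>0$ and $x'>0$, the inverse function theorem preserves $C^2$ convergence at each step.

At $l=l_1$ we have $t=0$. Equation (23) and its derivative then give $U_\varepsilon(x_1)=U(x_1)$ and $U_\varepsilon'(x_1)=U'(x_1)$. Set $U_\varepsilon=U$ outside $[0,x_1]$.

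Because $U''=1-w>0$ on $[0,x_1]$, the function $U_\varepsilon$ is convex for small $\varepsilon$. Its right derivative is therefore the distribution function of a law with the same mean as $Y$. This law has the same $g$: by (23) for $l\le l_1$, and because $t\le0$ and $x\ge x_1$ for $l\ge l_1$. Step 1 and a common rescaling around $\mu$ finish the proof. ∎
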